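# Black-Box Assisted Regression: An Elementary Proof of the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed predictor $f_0$ can help with a regression task even when its error $\delta$ is unknown. Zhou (2026) characterized this setting for $\beta$-Hölder residuals: the minimax risk has order $\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}$, and a holdout rule attains it adaptively up to an additive $O(1/n)$. We prove both bounds from three short moment computations. They concern the posterior variance of a random sign, a projection matrix with its diagonal deleted, and a single validation average. The argument needs no packing, information inequality or concentration inequality, and it derives the nonparametric rate rather than quoting it. It covers every $n$, $\delta$, $\beta$ and $d$, and the upper bound holds for every design distribution.

## 1. Introduction

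Suppose that a pretrained model can be queried but not modified, and that a few labeled examples from a new task are available. The learner can keep the model's predictions and accept their bias, or fit a correction and accept its variance. Zhou (2026) showed that the better option changes when the model's error crosses $\delta_c(n)=n^{-\beta/(2\beta+d)}$, and that validation data can make the choice.

The original lower bound combines a Varshamov–Gilbert packing, Kullback–Leibler estimates and Fano's inequality, with a separate grid for each regime. The original upper bound quotes the existence of a rate-optimal Hölder regressor and treats validation through Bernstein's inequality.

We replace each of these arguments. First, we get the lower bound from an explicit posterior, using one grid for all $\delta$. Second, we construct a rate-optimal regressor whose risk is read off from the identity $\sum_{i,j}H_{ij}^2=\operatorname{rank}H$ for orthogonal projections. Third, we bound the cost of validation by one variance, after cancelling the factor $a+b$ from a risk difference $a^2-b^2$. This last step also replaces a lemma of the original proof that is false as stated (Section 6). No cited result is used in our proofs.

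## 2. Related Work

**Regression with a black box.** The model, the selection rule and the two minimax bounds are due to Zhou (2026), and we know of no other proof written for them. Li and Zhang (2026) study a related problem in which the Hölder parameters of the residual measure the quality of the black box.

**Lower bounds.** Hypercubes of hypotheses go back to Assouad (1983). Györfi et al. (2002, Theorem 3.2) put random signs on disjoint bumps and reduce estimation to the Bayes error of a test. We keep that prior but omit the reduction to testing. In its place we use the $\tanh$ formula for a posterior mean, familiar from the bounded normal mean problem (Donoho et al., 1990).

**Distribution-free least squares.** The Hölder rate is due to Stone (1982). The shortest route we know to its upper bound under an unknown design is the leave-one-out analysis of Forster and Warmuth (2002). Mourtada et al. (2021) adapted that analysis to truncated least squares, and Yang et al. (2023) applied it to series regression. We take the exchangeability argument from these works. We apply it to a plainer predictor, the unregularized forecaster of Vovk (2001) and Azoury and Warmuth (2001). Its leave-one-out predictions are given by the hat matrix with its diagonal deleted, a matrix also used for jackknife instrumental variables (Angrist et al., 1999). No leverage reweighting or rank-one update formula is then needed. We lose a factor 2 in the approximation error, which is harmless here.

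**Holdout selection.** The standard short analysis bounds the variance of a loss difference by the excess risks and applies Bernstein's inequality (Blanchard and Massart, 2006). Mitchell and van de Geer (2008) state oracle inequalities for the square root of the risk, and their Lemma 5.3 needs only moments of the noise under a fixed design. Our Lemma A.3 is a two-candidate, random-design counterpart of that lemma.

**Summary.** The table lists what each route requires.

| Step | Zhou (2026) | Shortest earlier alternative we know | This paper |
|---|---|---|---|
| Lower bound | Packing, KL, Fano, two regimes | Reduction to sign tests, then a testing bound | One posterior variance |
| Residual rate | Quoted | Exchangeability, rank-one update, leverage correction or truncation analysis | Exchangeability and a trace |
| Selection | Sub-exponential Bernstein | Variance bound, Bernstein, tail integration | Variance bound |

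## 3. Problem Setup

We observe $n\ge1$ independent pairs $(X_i,Y_i)$ with $X_i\sim P_X$ on $[0,1]^d$ and $Y_i=f^*(X_i)+\epsilon_i$. The noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$, and $\sigma>0$. The black box $f_0$ is a fixed, known, measurable function. Put

$$r^*=f^*-f_0,\qquad Z_i=Y_i-f_0(X_i)=r^*(X_i)+\epsilon_i .$$

Estimating $f^*$ from the $Y_i$ is the same problem as estimating $r^*$ from the $Z_i$. We write $\|\cdot\|$ for the $L_2(P_X)$ norm, and $|\cdot|_1$, $|\cdot|_2$ for the usual vector norms.

**Definition 3.1 (Hölder Class).** Let $\beta,L>0$ and $s=\lfloor\beta\rfloor$. We say that $r\in\mathcal H(\beta,L)$ if $\|\partial^kr\|_\infty\le L$ for all $|k|\le s$, and $|\partial^kr(x)-\partial^kr(x')|\le L|x-x'|_2^{\beta-s}$ for all $|k|=s$ and $x\ne x'$.

## 4. Method

We use Zhou's Safe Residual Estimator. The original upper bound allows any rate-optimal residual regressor, and we specify one.

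Fix $\rho\in(0,1)$. Split the data into a validation set of size $n_{\rm val}=\lceil\rho n\rceil$ and a training set of size $n_{\rm tr}=n-n_{\rm val}$, which may be empty. Let $N=n_{\rm tr}+1$ and $m=\lceil N^{1/(2\beta+d)}\rceil$. Partition $[0,1]^d$ into $m^d$ equal cubes. Let $V$ be the space of functions that are polynomials of degree less than $\beta$ on each cube.

> **Algorithm 1: Safe Residual Estimator**
>
> **1. Residual learning.** Given a query point $x$, add the pair $(x,0)$ to the training pairs $(X_i,Z_i)$ and fit least squares over $V$. Let $\tilde r(x)$ be the fitted value at $x$. Clip it to $[-B,B]$ to obtain $\hat r(x)$, where $B$ is the bound in Assumption 5.2.
>
> **2. Risk assessment.** Let $\overline W$ be the average of $Z_i^2-(Z_i-\hat r(X_i))^2$ over the validation set.
>
> **3. Safe selection.** Output $\hat f_{\rm safe}=f_0+\hat r$ if $\overline W>0$, and $\hat f_{\rm safe}=f_0$ otherwise.

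Fitted values are unique even when the least squares solution is not. The pseudoinverse formula shows that they are measurable in $x$ and the data. The algorithm uses neither $\delta$ nor $P_X$.

## 5. Theoretical Analysis

Theorems 5.4 and 5.5 form the minimax characterization. Theorem 5.7 is a high-probability supplement on which they do not depend. The numbering agrees with Zhou (2026).

### 5.1 Assumptions and Definitions

**Assumption 5.1 (Random Design).** $P_X$ has a Lebesgue density bounded above by $\bar p$.

**Assumption 5.2 (Residual Regularity).** The residual satisfies $r^*\in\mathcal H(\beta,L)$, $\|r^*\|\le\delta$ and $\|r^*\|_\infty\le B$, where $B>0$.

**Definition 5.3.** $\mathcal F(\delta)$ is the set of all $f^*=f_0+r^*$ satisfying Assumption 5.2.

Zhou also assumes that the density is bounded below and that $f_0$ is bounded. We need neither condition. Throughout,

$$\delta_c(n)=n^{-\frac{\beta}{2\beta+d}},\qquad \tau^2=9B^2+4\sigma^2,\qquad A=2L^2d^{2\beta}+(2B^2+\sigma^2)(2\lceil\beta\rceil)^d .$$

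### 5.2 Minimax Lower Bounds

**Theorem 5.4 (Minimax Lower Bound).** *Under Assumption 5.1 there is $c=c(\beta,L,d,\sigma,\bar p)>0$ such that, for all $n\ge1$ and $\delta\ge0$,*

$$\inf_{\hat f}\sup_{f^*\in\mathcal F(\delta)}\mathbb E\|\hat f-f^*\|^2\ \ge\ c\min\{\delta^2,B^2,\delta_c(n)^2\}.$$

*Proof in Appendix A.1.*

Since $\delta_c(n)\le1$, the right side is at least $c\min\{1,B^2\}\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}$, which is Zhou's bound. The original statement omits the dependence on $B$, although its proof has it. The dependence is unavoidable, because $f_0$ has risk at most $B^2$.

### 5.3 Upper Bounds and Adaptivity

**Theorem 5.5 (Upper Bound).** *For every $P_X$, $n\ge1$, $\delta\ge0$ and $f^*\in\mathcal F(\delta)$, Algorithm 1 satisfies $\mathbb E\|\hat r-r^*\|^2\le A\,\delta_c(N)^2$ and*

$$\mathbb E\|\hat f_{\rm safe}-f^*\|^2\ \le\ 2\min\{\delta^2,A\,\delta_c(N)^2\}+\frac{2\tau^2}{n_{\rm val}} .$$

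*Proof in Appendix A.2.*

Substituting $N\ge(1-\rho)n$ and $n_{\rm val}\ge\rho n$ gives the original form of the bound.

**Corollary 5.6 (Near-Minimax Rate).** *With $C=2\max\{1,A\}$ and $C'=2\tau^2/\rho$, for all $n\ge 1$ and $\delta\ge0$,*

$$\sup_{f^*\in\mathcal F(\delta)}\mathbb E\|\hat f_{\rm safe}-f^*\|^2\le(1-\rho)^{-\frac{2\beta}{2\beta+d}}\,C\min\Big\{\delta^2,n^{-\frac{2\beta}{2\beta+d}}\Big\}+\frac{C'}n .$$

**Implication.** One estimator matches Theorem 5.4 for all $\delta$ at once, up to constants and the validation cost $C'/n$.

### 5.4 Theoretical Guarantee for Safe Selection

Write $\mathrm{Err}(f)=\|f-f^*\|^2$. In the next result the noise need only satisfy $\mathbb Ee^{t\epsilon}\le e^{t^2\sigma^2/2}$ for all real $t$.

**Theorem 5.7 (Oracle Inequality).** *Let $\hat r$ be any function of the training data, with $\|\hat r\|_\infty\le B$ and $\|r^*\|_\infty\le B$. Let $\gamma,\eta\in(0,1)$. Given the training data, with probability at least $1-\eta$,*

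$$\mathrm{Err}(\hat f_{\rm safe})\le(1+\gamma)\min\{\mathrm{Err}(f_0),\mathrm{Err}(f_0+\hat r)\}+\frac{16\tau^2\log(1/\eta)}{\gamma\,n_{\rm val}} .$$

*Proof in Appendix A.3.*

### 5.5 Proof Intuition

At grid width $n^{-1/(2\beta+d)}$, the data cannot determine the sign of a bump whose height is a small multiple of $\delta_c(n)$. Lowering the bump to respect $\|r^*\|\le\delta$ only makes this harder, so one grid serves both regimes.

For the regressor, adding the query point to the design makes it exchangeable with the training points. The population risk then becomes an average of in-sample errors. Labeling the query point zero removes only the diagonal of the hat matrix, which costs $O(\dim V/N)$.

For selection, let $a$ and $b$ be the distances of the two candidates from $f^*$. The statistic $\overline W$ has mean $(a-b)(a+b)$ and standard deviation $O((a+b)/\sqrt{n_{\rm val}})$. A wrong choice is therefore likely only when its cost $|a-b|$ is $O(1/\sqrt{n_{\rm val}})$.

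## 6. Discussion

**The original validation lemma.** Lemma D.5 of Zhou (2026) asserts an oracle inequality with leading constant 1 and remainder $O(1/n_{\rm val})$. The original Theorem 5.7 accordingly has a remainder constant that does not depend on $\gamma$. Neither claim holds.

Take $f_0=0$, $B=\sigma=1$, $\hat r\equiv1$ and $r^*\equiv(1+\gamma)/2$, where $\gamma=n_{\rm val}^{-1/2}<1$. Then $\overline W\sim\mathcal N(\gamma,4\gamma^2)$, so the rule keeps $f_0$ with probability $\Phi(-1/2)>0.3$. On that event its error exceeds $\mathrm{Err}(f_0+\hat r)\le1/4$ by exactly $\gamma$. At level $\eta=1/4$, even with leading constant $1+\gamma$, the remainder must be at least $3\gamma/4=3/(4\gamma n_{\rm val})$. Thus the factor $1/\gamma$ in our Theorem 5.7 is necessary. The minimax upper bound is unaffected, as Corollary 5.6 shows.

**Noise and design.** The proof of Theorem 5.5 uses only that the pairs are i.i.d., with $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\epsilon^2\mid X]\le\sigma^2$. It therefore covers heteroscedastic and heavy-tailed noise.

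**Other regressors.** Lemma A.3 applies to any bounded correction. Any other rate-optimal regressor, clipped to $[-B,B]$, satisfies Theorem 5.5 with its own constant in place of $A$.

## 7. Conclusion

The phase transition in black-box assisted regression, and adaptation to it by holdout selection, follow from first and second moments together with Taylor's formula. The resulting proof is self-contained and needs fewer assumptions than the original.

## Appendix A. Detailed Theoretical Analysis

### A.1 Proof of Theorem 5.4 (Minimax Lower Bound)

#### Step 1: The posterior variance of a sign

**Lemma A.1.** *Let $\psi_1,\dots,\psi_M$ have disjoint supports and satisfy $n\|\psi_j\|^2\le\sigma^2/4$. Let $r^*=r_\omega:=\sum_j\omega_j\psi_j$, where the $\omega_j$ are independent uniform signs. Then every estimator $\hat r$ satisfies*

$$\mathbb E\|\hat r-r_\omega\|^2\ge\tfrac14\sum_j\|\psi_j\|^2,$$

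*where the expectation includes $\omega$.*

*Proof.* The function $r_\omega^2=\sum_j\psi_j^2$ does not depend on $\omega$. So, as a function of $\omega$, the Gaussian likelihood is proportional to $\prod_je^{\omega_jS_j}$, where

$$S_j=\frac1{\sigma^2}\sum_i\psi_j(X_i)Z_i=\frac{\omega_j}{\sigma^2}\sum_i\psi_j(X_i)^2+\frac1{\sigma^2}\sum_i\psi_j(X_i)\epsilon_i .$$

Put $v_j=n\|\psi_j\|^2/\sigma^2\le1/4$. The first term on the right has mean absolute value $v_j$, and the second has second moment $v_j$. Hence $\mathbb E|S_j|\le v_j+\sqrt{v_j}\le3/4$.

The posterior mean of $\omega_j$ is $\tanh S_j$, and $\tanh^2t\le|t|$. Therefore

$$\mathbb E\operatorname{Var}(\omega_j\mid\text{data})=1-\mathbb E\tanh^2S_j\ge\tfrac14 .$$

At each $x$ at most one $\psi_j(x)$ is nonzero, so

$$\mathbb E(\hat r(x)-r_\omega(x))^2\ge\mathbb E\operatorname{Var}(r_\omega(x)\mid\text{data})\ge\tfrac14\sum_j\psi_j(x)^2 .$$

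Integrating against $P_X$ proves the lemma. ∎

#### Step 2: One family of bumps

Fix a smooth $K:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$, that equals 1 on a set of volume at least $1-1/(2\bar p)$.

The integer translates of $K$ have disjoint supports. In any signed sum of them, the derivatives of order at most $\lfloor\beta\rfloor$ are therefore bounded and Lipschitz, uniformly in the signs and the number of terms. All such sums thus satisfy the conditions of Definition 3.1 on $\mathbb R^d$ with one constant $L_K=L_K(\beta,d,\bar p)$.

In this proof, set

$$m=\lceil n^{\frac1{2\beta+d}}\rceil,\qquad \kappa=\min\Big\{1,\frac{L}{2^\beta L_K},\frac{\sigma}{2\sqrt{\bar p}}\Big\},\qquad h=\kappa\min\{\delta,B,\delta_c(n)\},$$

and let $\psi_j(x)=hK(mx-j)$ for $j\in\{0,\dots,m-1\}^d$. Note that $m^\beta\delta_c(n)\le2^\beta$ and $n\,\delta_c(n)^2\le m^d$. We check three properties.

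**(a) Membership.** By rescaling, $r_\omega\in\mathcal H(\beta,hm^\beta L_K)\subseteq\mathcal H(\beta,L)$. Also $\|r_\omega\|\le\|r_\omega\|_\infty\le h\le\min\{\delta,B\}$. So $f_0+r_\omega\in\mathcal F(\delta)$ for every $\omega$.

**(b) Each bump is small.** We have $n\|\psi_j\|^2\le nh^2\bar p\,m^{-d}\le\kappa^2\bar p\le\sigma^2/4$.

**(c) The total is large.** The sum $\sum_j\psi_j^2$ equals $h^2$ outside a subset of $[0,1]^d$ of volume at most $1/(2\bar p)$. That subset has probability at most $1/2$, so $\sum_j\|\psi_j\|^2\ge h^2/2$.

The worst-case risk over $\mathcal F(\delta)$ is at least the average risk over $\omega$. By Lemma A.1, applied to $\hat f-f_0$, this average is at least $h^2/8$. The theorem follows with $c=\kappa^2/8$. ∎

### A.2 Proof of Theorem 5.5 (Upper Bound)

#### Step 1: A projection without its diagonal

**Lemma A.2.** *If $\|r^*\|_\infty\le B$, then for every $v\in V$,*

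$$\mathbb E\|\tilde r-r^*\|^2\le2\|v-r^*\|^2+(2B^2+\sigma^2)\frac{\dim V}{N}.$$

*Proof.* Number the training pairs $1,\dots,N-1$, and let $(X_N,Z_N)$ be a fresh independent pair. Write $\mathbf Z=\mathbf r+\boldsymbol\epsilon\in\mathbb R^N$, with $\mathbf r_i=r^*(X_i)$. Let $H$ be the orthogonal projection of $\mathbb R^N$ onto $\{(u(X_1),\dots,u(X_N)):u\in V\}$, and let $\Lambda$ be the diagonal part of $H$. Define

$$\mathbf e=(H-\Lambda)\mathbf Z-\mathbf r=(H-I)\mathbf r-\Lambda\mathbf r+(H-\Lambda)\boldsymbol\epsilon .$$

By construction $\tilde r(X_N)=\sum_{j<N}H_{Nj}Z_j$, so $\mathbf e_N=\tilde r(X_N)-r^*(X_N)$. Permuting the $N$ i.i.d. pairs permutes the coordinates of $\mathbf e$, so these coordinates all have the same law. Thus

$$N\,\mathbb E\|\tilde r-r^*\|^2=\mathbb E|\mathbf e|_2^2 .$$

Given the design, the noise coordinates are independent and centered. Hence

$$\mathbb E\big[|\mathbf e|_2^2\mid X_1,\dots,X_N\big]\le2|(I-H)\mathbf r|_2^2+2B^2\sum_iH_{ii}^2+\sigma^2\sum_{i\ne j}H_{ij}^2 .$$

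Since $H$ is an orthogonal projection,

$$|(I-H)\mathbf r|_2^2\le\sum_i(v-r^*)(X_i)^2,\qquad\sum_{i,j}H_{ij}^2=\operatorname{tr}H\le\dim V .$$

Take expectations and divide by $N$. ∎

#### Step 2: Risk of the residual regressor

Let $\ell=\lceil\beta\rceil-1$. For $|k|=\ell$ we have

$$|\partial^kr^*(x)-\partial^kr^*(x')|\le L|x-x'|_1^{\beta-\ell}.$$

For noninteger $\beta$ this follows directly from Definition 3.1. For integer $\beta$ it follows from the mean value theorem, applied one coordinate at a time.

On each cube, let $v$ be the degree-$\ell$ Taylor polynomial of $r^*$ at the center. Then $v\in V$, and Taylor's formula gives

$$\|v-r^*\|_\infty\le L(d/m)^\beta\le Ld^\beta\delta_c(N).$$

Since $m\le2N^{1/(2\beta+d)}$, we also have

$$\dim V\le\lceil\beta\rceil^dm^d\le(2\lceil\beta\rceil)^dN\,\delta_c(N)^2 .$$

Clipping to $[-B,B]$ cannot increase the pointwise distance to $r^*$. Lemma A.2 therefore yields

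$$\mathbb E\|\hat r-r^*\|^2\le A\,\delta_c(N)^2. \tag{1}$$

#### Step 3: Validation selection

Condition on the training data, so that $\hat r$ is a fixed function. Put

$$a=\|r^*\|,\qquad b=\|\hat r-r^*\|,\qquad \xi=\|\hat f_{\rm safe}-f^*\|-\min\{a,b\}.$$

Thus $\xi=|a-b|$ if the worse candidate is selected, and $\xi=0$ otherwise.

**Lemma A.3.** *If $\|\hat r\|_\infty\le B$ and $\|r^*\|_\infty\le B$, then $\mathbb E\xi^2\le\tau^2/n_{\rm val}$.*

*Proof.* We may assume $a\ne b$. The statistic $\overline W$ averages $n_{\rm val}$ independent copies of

$$W=q(X)+2\hat r(X)\epsilon,\qquad q=(r^*)^2-(\hat r-r^*)^2=\hat r\,(2r^*-\hat r).$$

Since $|q|\le3B|\hat r|$ and $\|\hat r\|\le a+b$,

$$\mathbb EW=a^2-b^2,\qquad \mathbb EW^2\le\tau^2\|\hat r\|^2\le\tau^2(a+b)^2 .$$

If the worse candidate is selected, then $\overline W$ is zero or has the opposite sign to $\mathbb EW$, so $|\overline W-\mathbb EW|\ge|a-b|(a+b)$. In every case, therefore,

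$$\xi\le\frac{|\overline W-\mathbb EW|}{a+b}.$$

Square and take expectations. ∎

#### Step 4: Conclusion

We have $\|\hat f_{\rm safe}-f^*\|^2\le2\min\{a^2,b^2\}+2\xi^2$. Average over both samples. Since $a\le\delta$, inequality (1) gives $\mathbb E\min\{a^2,b^2\}\le\min\{\delta^2,A\,\delta_c(N)^2\}$. Lemma A.3 bounds the remaining term by $2\tau^2/n_{\rm val}$. ∎

### A.3 Proof of Theorem 5.7 (Oracle Inequality)

This is the usual Chernoff argument. Keep the notation of Step 3, and assume $a\ne b$, since otherwise $\xi=0$. Let

$$\theta=\operatorname{sign}(a-b),\qquad \lambda=\frac{|a-b|}{4\tau^2(a+b)},\qquad u=-\lambda\theta q(X),\qquad w=2\lambda^2\sigma^2\hat r(X)^2 .$$

Since $\lambda\le1/(4\tau^2)$, we have $|2u|\le1$ and $0\le2w\le1$. By convexity and the bound $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E[e^{-\lambda\theta W}\mid X]\le e^{u+w}\le\tfrac12(e^{2u}+e^{2w})\le1+u+2u^2+2w\le1+u+2\lambda^2\tau^2\hat r(X)^2 .$$

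Averaging over $X$ gives

$$\mathbb Ee^{-\lambda\theta W}\le1-\lambda|a-b|(a+b)+2\lambda^2\tau^2(a+b)^2=1-\frac{(a-b)^2}{8\tau^2}.$$

By Markov's inequality,

$$\mathbb P(\xi\neq0)\le\mathbb P(\theta\overline W\le0)\le\exp\Big(-\frac{n_{\rm val}(a-b)^2}{8\tau^2}\Big).$$

Let $T=8\tau^2\log(1/\eta)/n_{\rm val}$. If $(a-b)^2\le T$, then $\xi^2\le T$ always. Otherwise $\xi=0$ with probability at least $1-\eta$. The theorem now follows from

$$(\min\{a,b\}+\xi)^2\le(1+\gamma)\min\{a^2,b^2\}+\frac{2\xi^2}{\gamma}. \qquad ∎$$
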